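\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\sfx}{\mathsf X}
\newcommand{\cs}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Alg}[Th]{Algorithm}

\title{The Price of Large Log-Density Ratios\\ in Online Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

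\begin{document}
\maketitle

\begin{abstract}
We study online change point detection when the log-density ratio is approximated by a linear combination of $d$ features bounded by $B$. The known delay guarantee for the noise-contrastive detector is exponential in $B$, while in logistic regression this dependence can be made logarithmic. We show that in high dimension the minimax delay is exactly linear in $B$. For changes of Jensen-Shannon size $\eps$, horizon $T$ and error probability $\delta$, it equals $B\sqrt{d\log(\eps T/\delta)}/\eps$ up to absolute constants. The lower bound holds even if the model is exact and the pre-change distribution is known. It comes from linear spaces of binary matrices in which one element has exceptionally large rank.
\end{abstract}

\section{Introduction}

Since the work of \citet{page54} and \citet{lorden71}, sequential change detection has been well understood when the distributions before and after the change are known. Much less is known when only the form of their ratio is specified. We consider independent observations $X_1,X_2,\dots$ in a space $\sfx$. They have a density $\sfp$ up to an unknown moment $\tau^*$ and a density $\sfq$ afterwards. The statistician is given a feature map $\psi:\sfx\to\R^d$ and a convex compact set $\Theta\subset\R^d$ such that
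\begin{equation}\label{eq:model}
|\theta^\top\psi(x)|\le B\quad\text{for all $\theta\in\Theta$ and $x\in\sfx$.}
\end{equation}
We call $(\sfx,\psi,\Theta)$ a \emph{$(B,d)$-model}, and we say that a pair $(\sfp,\sfq)$ is \emph{$\eps$-separated} if
\begin{equation}\label{eq:sep}
\JS(\sfp,\sfq)-\frac{\rho^2(\Theta)}2\ge\eps,
\quad\text{where}\quad
\rho(\Theta)=\min_{\theta\in\Theta}\big\|\theta^\top\psi-\log(\sfp/\sfq)\big\|_{L_2((\sfp+\sfq)/2)}.
\end{equation}
This is the setting of \citet{source}. Their detector trains a logistic discriminator by online convex optimization and, with probability $1-\delta$, raises no false alarm in $T$ steps. Their Theorem 3.3 bounds its delay by a quantity of order $e^B(d+\log(T/\delta))/\eps$ plus a regret term.

There are reasons to expect improvements in both $d$ and $B$. On an alphabet of size $d$, identity testing needs a sample of order $\sqrt d$ \citep{paninski08}, or $\sqrt{d\log(1/\delta)}$ at confidence $1-\delta$ \citep{dgpp18}. The square root persists in Hellinger distance with no bound on the likelihood ratio \citep{dkw18}, and classifier-based tests can attain minimax testing rates \citep{ghp23}. As for $B$, the exponential factor in logistic regression is a feature of proper learning \citep{hkl14}. Improper learners have regret logarithmic in $B$ \citep{foster18}. It is therefore natural to guess that the optimal delay is of order $\sqrt d/\eps$ up to logarithms. We show that this guess is wrong.

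The lower bounds on the delay that we know of do not capture this effect. The bounds of \citet{lai98} and \citet{saha26} concern a fixed pair of distributions and a vanishing false alarm rate. \citet{yu20} treat a univariate mean shift, and \citet{kalinke25} measure the change by maximum mean discrepancy. In distribution testing, \citet{dkp19} found polylogarithmic corrections to the square root rate for multidimensional histograms, and \citet{bun26} studied testing against a given class of distinguishers. Neither work concerns the size of the log-density ratio.

Our example rests on a simple observation. Suppose that $\log(\sfp/\sfq)$ is the sum of a bounded function and a spike of height $B$ on a set of probability $1/B$. The spike dominates the log-ratio in $L_2(\sfp)$. However, it hardly affects the density, because it can remove only the mass $1/B$. Thus the features may describe $\log(\sfp/\sfq)$ exactly and still be almost orthogonal to $\sfq/\sfp-1$. To defeat every detector, we also need the bounded parts of the alternatives to spread over far more than $d$ dimensions. In other words, we need a matrix of high rank which becomes one of low rank after sparse, one-sided and bounded changes. \citet{aw17} discovered that sparse changes can lower the rank of Walsh-Hadamard matrices polynomially, and their result motivated our approach. We give a different construction, which has the optimal trade-off between the height of the spike and the gain in rank.

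\medskip\noindent{\bfseries Contribution.}\quad
Let $L=\log(\eps T/\delta)$. Our main result (Theorem \ref{th:lower}) shows that every procedure needs a delay of order $B\sqrt{dL}/\eps$ once $d/L\ge B^{O(\log\log B)}$. For any fixed $\alpha<1$, the factor $B^\alpha$ is already necessary when $d/L$ is polynomial in $B$. We also prove a matching upper bound under \eqref{eq:model} and \eqref{eq:sep} with unknown $\sfp$ (Theorem \ref{th:upper}). Together they determine the minimax delay in this range up to absolute constants (Corollary \ref{cor:minimax}).

\medskip\noindent{\bfseries Organization of the paper.}\quad
Section \ref{sec:description} presents the ingredients of the hard example and the matching detector. Section \ref{sec:theory} states and discusses the bounds. All proofs are in the appendices.

\medskip\noindent{\bfseries Notation.}\quad
We write $\JS(\sfp,\sfq)=\frac12\KL(\sfp,\frac{\sfp+\sfq}2)+\frac12\KL(\sfq,\frac{\sfp+\sfq}2)$, and $\sfp(A)$ is the probability of a set $A$ under $\sfp$. The symbols $\preceq$, $\|\cdot\|_F$ and $H^+$ denote the semidefinite order, the Frobenius norm and the pseudoinverse. For a vector $w$, or a matrix regarded as a vector, $w^{\otimes2}=ww^\top$. The rank over $\F_2$ is denoted by $\rk$. On $G=\F_2^s$ we use the characters $\chi_a(u)=(-1)^{\ip au}$ and the Fourier coefficients $\widehat g(a)=2^{-s}\sum_ug(u)\chi_a(u)$. The letters $c,C,C_0$ stand for positive absolute constants.

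\section{Description of the example and the algorithm}
\label{sec:description}

We first describe a single change, then hide it in a large family, and finally present the detector.

\subsection{A change which the features barely see}

Fix $s\ge3$ and a nonzero element $a_*\in G=\F_2^s$. Define
\begin{equation}\label{eq:F}
F(u)=2^s\,\one\{u=0\}-\chi_{a_*}(u)+\log Z=\log Z+\sum_{a\ne a_*}\chi_a(u),
\qquad g=e^{-F}-1,
\end{equation}
where $Z$ is chosen so that $e^{-F}$ is a density with respect to the uniform distribution on $G$.

\begin{Lem}\label{lem:profile}
We have $|F|\le2^s$, $e^{-F}\le3$, and
\[
\widehat g(0)=0,\qquad|\widehat g(a_*)|\le1,\qquad|\widehat g(a)|\le3\cdot2^{-s}\quad\text{for $a\notin\{0,a_*\}$.}
\]
The Jensen-Shannon divergence between the densities $1$ and $e^{-F}$ is at least $1/18$.
\end{Lem}

The log-ratio $F$ involves every character except $\chi_{a_*}$. The change of density $g$ has only $O(2^{-s})$ of its energy on those characters.

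\subsection{Spaces of binary matrices}

Let $a\mapsto M_a$ be a linear map from $G$ to the $\nu\times\nu$ matrices over $\F_2$, and put $\Omega=G\times\F_2^\nu$. For an observation $x=(z,y)\in\Omega$ and a hidden parameter $\omega=(z',y')\in\Omega$, define $u(x,\omega)\in G$ by
\begin{equation}\label{eq:u}
\ip a{u(x,\omega)}=\ip a{z+z'}+\ip{y'}{M_ay}\quad\text{for all $a\in G$.}
\end{equation}
This is possible because the right-hand side is linear in $a$.

\begin{Lem}\label{lem:lift}
Let $x,\omega,\omega'$ be independent and uniform on $\Omega$.
\begin{itemize}
\item[(a)] Given $\omega$, the element $u(x,\omega)$ is uniform on $G$.
\item[(b)] The functions $F(u(\cdot,\omega))$, $\omega\in\Omega$, span a real space of dimension at most $\sum_{a\ne a_*}2^{\rk M_a}$.
\item[(c)] The overlap $Q(\omega,\omega')=\E_x\,g(u(x,\omega))\,g(u(x,\omega'))$ satisfies
\[
|Q|\le2,\qquad\E Q=0,\qquad\E Q^2=\sum_{a\ne0}\widehat g(a)^4\,2^{-\rk M_a}.
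\]
\end{itemize}
\end{Lem}

We want few features and a small overlap. Accordingly, we say that the map $a\mapsto M_a$ is of \emph{type $(d_0,R)$} if
\begin{equation}\label{eq:type}
\sum_{a\ne a_*}2^{\rk M_a}\le4d_0
\qquad\text{and}\qquad
2^{-\rk M_{a_*}}+16^{-s}\sum_{a\notin\{0,a_*\}}2^{-\rk M_a}\le\frac4R.
\end{equation}
Such a map will multiply the usual lower bound by $\sqrt{R/d_0}$. To reach the factor $2^s$, we need $M_{a_*}$ to exceed the other matrices in rank by about $3s$, while those others have nearly equal ranks.

\begin{Lem}\label{lem:matrices}
For every $s\ge3$ there exist linear maps of the following types:
\begin{itemize}
\item[(i)] $R=2^{6bs}$ and $d_0=4^{-s}(1+2^{-b})^{3s}R$, for any integer $b\ge2$;
\item[(ii)] $R=32^s$ and $d_0=16^s$.
\end{itemize}
\end{Lem}

Part (ii) uses diagonal matrices, and the fluctuations of their ranks cost half of the exponent. In part (i) we suppress these fluctuations with bidiagonal blocks. This gives a family which is only affine in $a$. We make it linear by using the additivity of squaring in characteristic two.

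\subsection{The algorithm}

The matching detector learns a normalization of the features from the first observations. It then compares each new window with a reference sample through a trimmed U-statistic. Its parameters are
\[
k=\lceil4(L+\log2)\rceil,\quad r=\lceil8\log(6d/\delta)\rceil,\quad N=\Big\lceil\frac{C_0Bd}\eps\Big\rceil,\quad \ell=\Big\lceil\frac N{\sqrt{dk}}\Big\rceil,\quad m=k\ell,\quad\eta=10^{-3},
\]
where $C_0$ is sufficiently large. We assume that $d\ge k$, appending zero features if necessary.

\begin{tcolorbox}[breakable]
\begin{Alg}\label{alg}\hfill
\begin{enumerate}
\item Split the first $rN$ observations into $r$ batches of size $N$. Let $H_j$ be the sum of $\psi(X_i)^{\otimes2}$ over the $j$-th batch. Put $\overline H=\frac4r\sum_jH_j$ and $A=\{x:\psi(x)^{\otimes2}\preceq\overline H\}$.
\item Summing over the next $rN$ observations, put $H=\overline H+\frac1r\sum_i\one_A(X_i)\psi(X_i)^{\otimes2}$. Define
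\[
\phi=\big(\one_A\,(H^+)^{1/2}\psi,\ d^{-1/2}\one_{A^c}\big)\in\R^{d+1},\qquad\Phi=(\phi,\phi\phi^\top).
\]
\item Store the next $2m$ observations as $X_1',\dots,X'_{2m}$.
\item Cut the rest of the stream into consecutive windows of length $2m$. For each window $Y_1,\dots,Y_{2m}$, put $W_i=\eta\,(\Phi(X_i')-\Phi(Y_i))$, split the indices into $2k$ blocks of length $\ell$, and compute
\begin{equation}\label{eq:S}
\cs=\min_I\sum_{i,j\in I,\ i\ne j}\ip{W_i}{W_j},
\end{equation}
where $I$ runs over all unions of $k$ blocks. Stop at the end of the first window with $\cs>k$.
\end{enumerate}
\end{Alg}
\end{tcolorbox}

Without the minimum, \eqref{eq:S} is a kernel two-sample statistic \citep{gretton12}. Discarding blocks, in the spirit of median-of-means methods \citep{lm19}, removes its heavy upper tail in the stationary regime. The minimum involves at most $4^k$ terms, a number polynomial in $\eps T/\delta$. The purpose of the algorithm is to show that the lower bound is tight, and its constants are not meant for practical use.

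\section{Theoretical properties}
\label{sec:theory}

Throughout this section,
\begin{equation}\label{eq:standing}
B\ge8,\qquad0<\eps\le\frac1{18},\qquad0<\delta\le\frac14,\qquad T\ge\frac{Bd}\eps,\qquad L=\log\frac{\eps T}\delta,
\end{equation}
and a positive integer $\tau_0\le T/2$ is the length of a warm-up period free of changes. We say that a possibly randomized stopping time $\widehat t$ has \emph{delay $D\in\mathbb N$} for a pair $(\sfp,\sfq)$ if
\begin{equation}\label{eq:delay}
\p_\infty(\widehat t\le T)\le\delta
\qquad\text{and}\qquad
\p_{\tau^*}(\widehat t>\tau^*+D)\le\delta\quad\text{for all $\tau^*\ge\tau_0$.}
\end{equation}
Here $\p_\infty$ is the law of an i.i.d.\ sequence from $\sfp$. Our main result is the following lower bound.

\begin{Th}\label{th:lower}
In each of the two cases below, there exist a $(B,d)$-model on a finite set, a density $\sfp$, and a family $\{\sfq_\omega\}$ with $\JS(\sfp,\sfq_\omega)\ge\eps$ and $\rho(\Theta)=0$, such that any stopping time with delay $D$ for all the pairs $(\sfp,\sfq_\omega)$ satisfies the stated inequality.
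\begin{itemize}
\item[(i)] If $b\ge2$ is an integer and $d\ge B^{12b}L$, then $D\ge c\,B^{1-3\cdot2^{-b}}\sqrt{dL}/\eps$.
\item[(ii)] If $d\ge B^9L$, then $D\ge c\sqrt{BdL}/\eps$.
\end{itemize}
\end{Th}

The proof is in Appendix \ref{app:lower}. The constant $c$ does not depend on $b$. Since $b$ is arbitrary, no guarantee of the form $B^\alpha d^{1/2+o(1)}L^{O(1)}/\eps$ with $\alpha<1$ is possible.

\begin{Rem}
The density $\sfp$ is fixed and may be revealed to the statistician, so a longer warm-up cannot help. The effect is also not an artifact of the Jensen-Shannon divergence. In the example $\sfq_\omega\le3\sfp$, and both $\KL(\sfp,\sfq_\omega)$ and $\KL(\sfq_\omega,\sfp)$ are of order $\eps$ uniformly in $B$.
\end{Rem}

The next theorem allows an unknown pre-change density and an inexact model.

\begin{Th}\label{th:upper}
Let $d\ge L$ and $\tau_0\ge CBd\log(d/\delta)/\eps$. In every $(B,d)$-model, Algorithm \ref{alg} satisfies $\p_\infty(\widehat t\le T)\le\delta$ for every $\sfp$, and it has delay at most $CB\sqrt{dL}/\eps$ for every $\eps$-separated pair.
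\end{Th}

We prove Theorem \ref{th:upper} in Appendix \ref{app:upper}. The difficulty is that second moments under $\sfq$ may be exponentially larger than under $\sfp$, and a window may be too short to estimate them. We derive a lower tail inequality for U-statistics which measures the resulting loss by a spectral functional. Whenever this functional is large, the quadratic part of $\Phi$ gains more than is lost.

Let $D^*$ be the smallest $D$ such that every $(B,d)$-model admits a stopping time with delay $D$ for all its $\eps$-separated pairs. For $b=\lceil\log_2\log_2B\rceil$ we have $B^{3\cdot2^{-b}}\le8$, so the two theorems meet.

\begin{Cor}\label{cor:minimax}
If $d\ge B^{12\lceil\log_2\log_2B\rceil}L$ and $CBd\log(d/\delta)/\eps\le\tau_0\le T/2$, then
\[
c\,\frac{B\sqrt{d\log(\eps T/\delta)}}\eps\le D^*\le C\,\frac{B\sqrt{d\log(\eps T/\delta)}}\eps.
\]
The same holds if $\sfp$ is known, or if only pairs with $\rho(\Theta)=0$ are admitted.
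\end{Cor}

\begin{Rem}
The corollary covers $B\le(d/L)^{c/\log\log(d/L)}$, and we do not determine $D^*$ for larger $B$. Some restriction on $B$ is needed in Theorem \ref{th:lower}. Indeed, for known $\sfp$ and an exact model, the classical device of testing against every element of a net gives the delay $O((d\log(B/\eps)+L)/\eps)$. Note also that our set $\Theta$ is a polytope. It is admissible in Theorem 3.3 of \citet{source}, but we claim nothing about the special case of their Remark 3.4, where $B$ is a product of two Euclidean radii.
\end{Rem}

\appendix

\section{Proofs of the results from Section \ref{sec:description}}

\subsection{Proof of Lemma \ref{lem:profile}}

Write $K=2^s\ge8$. By \eqref{eq:F},
\[
Ze^{-F(u)}=\cosh1+\chi_{a_*}(u)\sinh1-e(1-e^{-K})\one\{u=0\}.
\]
Averaging over $u$ gives $Z=\cosh1-e(1-e^{-K})/K\in[1.2,1.6]$. Hence $|F|\le K$ and $e^{-F}\le e/Z\le3$. For $a\notin\{0,a_*\}$, the same formula gives $|\widehat g(a)|\le e/(ZK)\le3/K$. The claims about $\widehat g(0)$ and $\widehat g(a_*)$ hold because $e^{-F}$ is a density.

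The event $\{\chi_{a_*}=-1\}$ has probabilities $1/2$ and $1/(2eZ)\le1/6$ under the two distributions. Each of them is therefore at total variation distance at least $1/6$ from their average. Pinsker's inequality yields $\JS\ge2/6^2=1/18$. \qed

\subsection{Proof of Lemma \ref{lem:lift}}

Part (a) holds because $u(x,\omega)$ is a shift of $z$ when $y$ and $\omega$ are fixed. By \eqref{eq:u},
\[
\chi_a(u(x,\omega))=\chi_a(z')\,\chi_a(z)\,(-1)^{\ip{M_a^\top y'}y}.
\]
The vector $M_a^\top y'$ takes $2^{\rk M_a}$ values, and $a=0$ gives the constant function. So (b) follows from \eqref{eq:F}.

For (c), the Cauchy-Schwarz inequality and (a) give $|Q|\le\E g^2=\E e^{-2F}-1\le2$. Let $\omega'=(z'',y'')$ and expand both factors of $Q$ in characters. Averaging over $z$ removes the cross terms, and averaging over $y$ leaves
\[
Q(\omega,\omega')=\sum_{a\ne0}\widehat g(a)^2\,\chi_a(z'+z'')\,\one\{M_a^\top(y'+y'')=0\}.
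\]
The vectors $z'+z''$ and $y'+y''$ are independent and uniform. Thus the summands are centered and orthogonal, and the indicator has mean $2^{-\rk M_a}$. \qed

\subsection{Proof of Lemma \ref{lem:matrices}}

Draw $v_1,\dots,v_n$ independently and uniformly from $\{v\in G:\ip{a_*}v=1\}$. Let $\Delta_a$ be the diagonal matrix with entries $\ip a{v_1},\dots,\ip a{v_n}$. It is linear in $a$, and $\Delta_{a_*}=I$. Any $a\notin\{0,a_*\}$ is linearly independent of $a_*$, so the diagonal of $\Delta_a$ then consists of independent fair bits.

\emph{Part (ii).} Take $n=5s$ and $M_a=\Delta_a$. For $a\notin\{0,a_*\}$,
\[
\E\,2^{\rk M_a}=(3/2)^{5s}\le8^s,\qquad\E\,2^{-\rk M_a}=(3/4)^{5s}\le4^{-s}.
\]
By Markov's inequality, there is a realization for which the sums of $2^{\rk M_a}$ and $2^{-\rk M_a}$ over these $a$ are at most $3\cdot16^s$ and $3\cdot2^{-s}$, respectively. Since $\rk M_0=0$ and $\rk M_{a_*}=5s$, this gives \eqref{eq:type}.

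\emph{Part (i).} Take $n=3sb$ and split the coordinates into $3s$ consecutive groups of size $b$. Let $E$ be the block diagonal matrix whose $b\times b$ blocks have ones on the superdiagonal and zeros elsewhere. Each block of $\Delta_a+E$ is bidiagonal, a standard way to write a product as a determinant \citep[cf.][]{valiant79}. Its rank is $b$ if all its diagonal entries equal one. Otherwise its rank is exactly $b-1$, because deleting the first column and the last row leaves a triangular matrix with unit diagonal. Therefore
\[
\rk(\Delta_a+E)=n-3s+\sigma(a),
\]
where $\sigma(a)$ is the number of groups on which all diagonal entries of $\Delta_a$ equal one.

We now make this family linear. Identify $\F_2^n$ with the field $\F_{2^n}$, and fix an injective $\F_2$-linear map $a\mapsto\lambda_a$ from $G$ to this field. With dots denoting field multiplication, define an $\F_2$-linear operator on $\F_2^{2n}$ by
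\[
M_a(v,w)=\big(\lambda_a^2\cdot v+\lambda_a\cdot(Ew),\ \ \lambda_a\cdot v+\Delta_aw\big).
\]
Since $(\lambda+\lambda')^2=\lambda^2+\lambda'^2$, the map $a\mapsto M_a$ is linear. If $a\ne0$, then $M_a(v,w)=0$ is equivalent to $\lambda_a\cdot v=Ew$ and $(\Delta_a+E)w=0$. The kernels of $M_a$ and $\Delta_a+E$ thus have the same dimension, and
\[
\rk M_a=2n-3s+\sigma(a)\quad\text{for all $a\ne0$.}
\]
In particular, $2^{\rk M_{a_*}}=2^{2n}=R$, and $2^{\rk M_a}\ge8^{-s}R$ for all $a\ne0$. The second expression in \eqref{eq:type} is then at most $2/R$. For $a\notin\{0,a_*\}$, the variable $\sigma(a)$ is binomial with parameters $3s$ and $2^{-b}$, so
\[
\E\sum_{a\notin\{0,a_*\}}2^{\rk M_a}\le2^s\cdot8^{-s}R\,(1+2^{-b})^{3s}=d_0.
\]
For some realization, the first sum in \eqref{eq:type} is at most $1+d_0\le4d_0$. \qed

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

Let $s=\lfloor\log_2B\rfloor$ and take the map from the corresponding part of Lemma \ref{lem:matrices}. In case (i) we have $d_0\le R\le B^{6b}$, and in case (ii) we have $d_0R\le B^9$. In both cases
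\begin{equation}\label{eq:sizes}
d_0RL\le d,\qquad R/d_0\le B^2\le d,\qquad1\le L\le d.
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\eps D>c_1\sqrt{RdL/d_0},\qquad\text{where }c_1=10^{-4}.
\end{equation}
This implies the theorem. Indeed, in case (i)
\[
\sqrt{R/d_0}\ge2^s\exp(-1.5\,s\,2^{-b})\ge2^{s(1-3\cdot2^{-b})}\ge B^{1-3\cdot2^{-b}}/2,
\]
and in case (ii) $\sqrt{R/d_0}\ge\sqrt{B/2}$. We combine the second moment method for independent perturbations \citep{ingster03,paninski08} with the choice of a quiet window, as in \citet{lai98}.

\medskip\noindent\emph{Step 1: the model.}
Let $J=\lfloor d/(4d_0)\rfloor$. By \eqref{eq:sizes}, $d/(4d_0)\ge R/4\ge1$, so $J\ge d/(8d_0)$. Let $\sfx$ consist of $J$ disjoint copies of $\Omega$ and one extra point. The distribution $\sfp$ gives mass $1-18\eps$ to the extra point and is uniform on the rest.

For $\omega=(\omega_1,\dots,\omega_J)\in\Omega^J$, let $f_\omega$ equal $F(u(\cdot,\omega_j))$ on the $j$-th copy and zero at the extra point. Put $\sfq_\omega=\sfp e^{-f_\omega}$. By Lemmas \ref{lem:profile} and \ref{lem:lift}(a), this is a density, $|f_\omega|\le B$, and $\JS(\sfp,\sfq_\omega)\ge18\eps/18=\eps$.

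By Lemma \ref{lem:lift}(b), the functions $f_\omega$ span a space of dimension at most $4d_0J\le d$. Let $\psi$ list a basis of it, padded with zeros, and write $f_\omega=\theta_\omega^\top\psi$. Let $\Theta$ be the convex hull of the points $\pm\theta_\omega$. Then \eqref{eq:model} holds, and $\rho(\Theta)=0$ for every pair $(\sfp,\sfq_\omega)$.

\medskip\noindent\emph{Step 2: a quiet window.}
Suppose that \eqref{eq:goal} fails. By \eqref{eq:standing} and \eqref{eq:sizes},
\[
\eps D\le c_1B\sqrt{dL}\le c_1Bd\le c_1\eps T.
\]
Moreover, $B\sqrt d\le(Bd)^{2/3}\le e^{2L/3}$ and $\sqrt L\le2e^{L/6}$, so $\eps D\le2c_1e^{5L/6}$. The interval $(\tau_0,T]$ contains at least $T/(4D)$ disjoint windows of length $D$. Hence there is $\tau\ge\tau_0$ for which the event $\mathcal E=\{\tau<\widehat t\le\tau+D\}$ satisfies
\[
\p_\infty(\mathcal E)\le4\delta D/T=4\eps De^{-L}\le8c_1e^{-L/6}.
\]
A change at $\tau$ does not affect the probability of $\{\widehat t\le\tau\}$. So, by \eqref{eq:delay}, $\mathcal E$ has probability at least $1-2\delta\ge1/2$ under a change to any $\sfq_\omega$ at $\tau$. Let $\omega$ be uniform on $\Omega^J$ and put
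\[
\Lambda=\E_\omega\prod_{t=\tau+1}^{\tau+D}\frac{\sfq_\omega(X_t)}{\sfp(X_t)}.
\]
Then $1/4\le(\E_\infty\Lambda\one_{\mathcal E})^2\le\p_\infty(\mathcal E)\,\E_\infty\Lambda^2$, and therefore
\begin{equation}\label{eq:large}
\log\E_\infty\Lambda^2\ge L/6.
\end{equation}

\medskip\noindent\emph{Step 3: the second moment.}
Let $\omega'$ be an independent copy of $\omega$, and put $\kappa=18\eps D/J$. Then
\[
\E_\infty\Lambda^2=\E\Big(\sum_{x\in\sfx}\frac{\sfq_\omega(x)\sfq_{\omega'}(x)}{\sfp(x)}\Big)^D
=\E\Big(1+\frac{18\eps}J\sum_{j=1}^JQ(\omega_j,\omega_j')\Big)^D\le\big(\E e^{\kappa Q}\big)^J.
\]
Since \eqref{eq:goal} fails and $RL\le d/d_0$, we have $\eps D\le c_1d/d_0\le8c_1J$. Thus $|\kappa Q|\le1$. Lemma \ref{lem:profile}, Lemma \ref{lem:lift}(c) and \eqref{eq:type} give $\E Q=0$ and $\E Q^2\le324/R$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\log\E_\infty\Lambda^2\le J\kappa^2\,\E Q^2\le\frac{324^2(\eps D)^2}{JR}\le8\cdot324^2c_1^2L<\frac L{100}.
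\]
This contradicts \eqref{eq:large}. \qed

\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}

Since $k\le8L$ and $L\le d$, padding the features multiplies $d$ by at most $8$. We may thus assume that $k\le d\le N$. Then
\begin{equation}\label{eq:m}
N\sqrt{k/d}\le m\le2N\sqrt{k/d}.
\end{equation}
Steps 1--3 of the algorithm use $2rN+2m\le\tau_0$ observations, all drawn from $\sfp$. By the definition of $A$, we have $\|\phi\|\le1$. Write $\Sigma_\sfp=\E_\sfp\phi^{\otimes2}$ and $\Sigma_\sfq=\E_\sfq\phi^{\otimes2}$. We need three lemmas, which are proved in the subsections below.

\begin{Lem}\label{lem:white}
Fix $\theta\in\Theta$ and let $h=\theta^\top\psi/B$. With probability at least $1-\delta/2$,
\[
\sfp(A^c)\le16d/N,\qquad\Sigma_\sfp\preceq(18/N)I,\qquad\tr\Sigma_\sfp\le18d/N,
\]
and $h\one_A-2\cdot\one_{A^c}=\ip w\phi$ for a vector $w$ with $\|w\|^2\le16N\,\E_\sfp h^2+8d$.
\end{Lem}

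In the next two lemmas, $W_1,\dots,W_{2m}$ are i.i.d.\ copies of an arbitrary random vector $W$ with $\|W\|\le1$ and $\Gamma=\E W^{\otimes2}$. The statistic $\cs$ is given by \eqref{eq:S}.

\begin{Lem}\label{lem:null}
If $\E W=0$, $\Gamma\preceq\beta I$, $\tr\Gamma\le\beta d$ and $k\le d$, then $\cs\le102\,\beta m\sqrt{dk}$ with probability at least $1-e^{-k/4}$.
\end{Lem}

\begin{Lem}\label{lem:alt}
Let $\Gamma\preceq\Gamma_1+\Gamma_2$ with $\Gamma_1,\Gamma_2\succeq0$, and put $V=m\tr\Gamma_1+m^2\|\Gamma_2\|_F^2$. Suppose that, for some vector $u$, the variable $\zeta=\ip uW$ has mean $\mu\ge1000k/m$ and satisfies $|\zeta|\le4$ and $\E\zeta^2\le22\mu$. Then, with probability at least $1-e^{-k}$,
\[
\cs\ge\frac{m^2\mu^2}{8\|u\|^2}-108V-180k.
\]
\end{Lem}

For a matrix $S\succeq0$ with eigenvalues $s_j$, let $\Xi(S)=\sum_j\min\{s_j,s_j^2\}$. Let $S\wedge I$ be obtained from $S$ by replacing each $s_j$ with $\min\{s_j,1\}$. Then
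\begin{equation}\label{eq:xi}
\|S\wedge I\|_F^2\le\Xi(S)=\tr\big((S\wedge I)S\big).
\end{equation}

We condition on Steps 1 and 2 and work on the event of Lemma \ref{lem:white}. We apply it with any $\theta$ in the stationary regime, and with the minimizer in \eqref{eq:sep} otherwise. Regard $\Phi$ as the matrix $\phi\widetilde\phi^\top$, where $\widetilde\phi=(1,\phi)$ and $\|\widetilde\phi\|^2\le2$. In particular, $\|W_i\|\le1$.

\medskip\noindent\emph{Step 1: false alarms.}
In the stationary regime, $\E W=0$ and $\Gamma\preceq2\eta^2\E_\sfp\Phi^{\otimes2}$. We have $\|\Phi\|_F^2\le2\|\phi\|^2$ and $\ip M\Phi^2\le2\|M^\top\phi\|^2$ for every matrix $M$. Hence Lemma \ref{lem:null} applies with $\beta=72\eta^2/N$, and by \eqref{eq:m} its bound is at most $14688\,\eta^2k<k$. Since $m\ge1/\eps$, at most $\eps T$ windows end by time $T$. The probability of a false alarm is thus at most $\delta/2+\eps Te^{-k/4}\le\delta$.

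\medskip\noindent\emph{Step 2: the loss after the change.}
The first window lying entirely after $\tau^*$ ends by the time $\tau^*+4m$, and $4m\le CB\sqrt{dL}/\eps$. Since $e^{-k}\le\delta/2$, it suffices to show that $\cs>k$ in this window with probability at least $1-e^{-k}$.

Let $\mathsf r=(\sfp+\sfq)/2$, $S=m\eta^2\E_{\mathsf r}\phi^{\otimes2}$ and $\Xi=\Xi(S)$. Let $P$ be the projector onto the eigenvectors of $S$ with eigenvalues above $1$, and let $P^\perp=I-P$. Then
\[
\Gamma\preceq4\eta^2\E_{\mathsf r}\Phi^{\otimes2}\preceq8\eta^2\E_{\mathsf r}(P\Phi)^{\otimes2}+8\eta^2\E_{\mathsf r}(P^\perp\Phi)^{\otimes2}=:\Gamma_1+\Gamma_2.
\]
Clearly $m\tr\Gamma_1\le16\tr(PS)$. With independent $X,X'\sim\mathsf r$,
\[
m^2\|\Gamma_2\|_F^2=64m^2\eta^4\,\E\Big[\ip{P^\perp\phi(X)}{P^\perp\phi(X')}^2\ip{\widetilde\phi(X)}{\widetilde\phi(X')}^2\Big]\le256\|P^\perp S\|_F^2.
\]
Hence $V\le256\,\Xi$, and $108V+181k<3\cdot10^4\max\{\Xi,k\}$. It remains to find $u$ which meets the assumptions of Lemma \ref{lem:alt} and satisfies
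\begin{equation}\label{eq:gain}
\frac{m^2\mu^2}{8\|u\|^2}\ge3\cdot10^4\max\{\Xi,k\}.
\end{equation}

\medskip\noindent\emph{Step 3: the case $\Xi\ge k$.}
Let $h_2=\phi^\top(S\wedge I)\phi\in[0,1]$ and $\zeta=h_2(Y_1)-h_2(X'_1)$. By \eqref{eq:xi}, $\zeta=\ip u{W_1}$ with $\|u\|^2\le\Xi/\eta^2$. Lemma \ref{lem:white} and \eqref{eq:m} give $m\|\Sigma_\sfp\|_F\le36\sqrt k$. Therefore
\[
\E_\sfp h_2+\E_\sfq h_2=\frac{2\,\Xi}{m\eta^2},\qquad\E_\sfp h_2\le\sqrt\Xi\,\|\Sigma_\sfp\|_F\le\frac{36\,\Xi}m.
\]
It follows that $\mu\ge\Xi/(m\eta^2)\ge1000k/m$ and $\E\zeta^2\le\E_\sfp h_2+\E_\sfq h_2\le2\mu$. The left-hand side of \eqref{eq:gain} is at least $\Xi/(8\eta^2)=125000\,\Xi$, as required.

\medskip\noindent\emph{Step 4: the case $\Xi<k$.}
Let $f=\theta^\top\psi=Bh$. Lemma 2.1 of \citet{source} states that
\[
\E_\sfp\log\frac{2e^f}{1+e^f}+\E_\sfq\log\frac2{1+e^f}\ge2\JS(\sfp,\sfq)-\frac14\|f-\log(\sfp/\sfq)\|^2_{L_2(\mathsf r)}.
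\]
The right-hand side is at least $2\eps$ by \eqref{eq:sep}. The left-hand side equals
\[
\tfrac12(\E_\sfp f-\E_\sfq f)-(\E_\sfp+\E_\sfq)\log\cosh(f/2).
\]
Since $\log\cosh y\ge0.4\min\{y^2,|y|\}$, we have $\log\cosh(f/2)\ge f^2/(10B)$. Consequently,
\begin{equation}\label{eq:margin}
\mu_0:=\E_\sfp h-\E_\sfq h\ge\frac{4\eps}B+\frac15(\E_\sfp+\E_\sfq)h^2.
\end{equation}
Let $h_1=h\one_A-2\cdot\one_{A^c}$ and $\zeta=h_1(X_1')-h_1(Y_1)$, so that $|\zeta|\le3$. For $C_0\ge32$ we have $\sfp(A^c)\le\mu_0/8$. Since $1\le h-h_1\le3$ on $A^c$, the mean of $\zeta$ satisfies
\[
\mu\ge\mu_0-3\sfp(A^c)+\sfq(A^c)\ge\mu_0/2+\sfq(A^c)\ge2\eps/B.
\]
By \eqref{eq:margin},
\[
\E\zeta^2\le2(\E_\sfp+\E_\sfq)h_1^2\le2\big(5\mu_0+4\sfp(A^c)+4\sfq(A^c)\big)\le22\mu.
\]
Note that $N\mu\ge2C_0d$. Lemma \ref{lem:white} then gives $\zeta=\ip u{W_1}$ with $\eta^2\|u\|^2\le80N\mu_0+8d\le161N\mu$. Finally, \eqref{eq:m} yields
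\[
m\mu\ge2C_0\sqrt{dk}\ge2C_0k,\qquad\frac{m^2\mu^2}{8\|u\|^2}\ge\frac{\eta^2kN\mu}{1288\,d}\ge\frac{\eta^2C_0k}{644}.
\]
For a large enough $C_0$, the assumptions of Lemma \ref{lem:alt} and the inequality \eqref{eq:gain} hold. \qed

\subsection{Proof of Lemma \ref{lem:white}}

We start with a leave-one-out argument for leverage scores, as in \citet{cohen15}. Let $A_j=\{x:\psi(x)^{\otimes2}\preceq H_j\}$. Add a fresh point $X\sim\sfp$ to the $j$-th batch and put $H_j'=H_j+\psi(X)^{\otimes2}$. Then $X\notin A_j$ if and only if $\psi(X)^\top(H_j')^+\psi(X)>1/2$. The $N+1$ scores of this form are exchangeable, and their sum is at most $d$. Hence $\E\,\sfp(A_j^c)\le2d/N$.

Call a batch good if $\sfp(A_j^c)\le8d/N$. By the inequalities of Markov and Hoeffding, at least $r/2$ batches are good with probability at least $1-e^{-r/8}$. A point which lies in at least $r/4$ of the sets $A_j$ belongs to $A$. So a point of $A^c$ lies outside $A_j$ for more than half of the good batches, and $\sfp(A^c)\le16d/N$.

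Now condition on Step 1 and restrict all matrices to the range of $\overline H$. Let $M=\overline H+N\,\E_\sfp\one_A\psi^{\otimes2}$. After splitting $\overline H$ into $r$ equal parts, $M^{-1/2}HM^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/r$, and its mean is $I$. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp12}, the smallest eigenvalue of such a sum is below $1/2$ with probability at most $de^{-r/8}$. Outside this event, $N\,\E_\sfp\one_A\psi^{\otimes2}\preceq2H$. The matrix $\Sigma_\sfp$ is block diagonal. Its first block is then at most $(2/N)I$, and its second block is $\sfp(A^c)/d\le16/N$. This proves the claims about $\Sigma_\sfp$.

Finally, take $w=(H^{1/2}\theta/B,\,-2\sqrt d)$. It represents the required function because $\psi(x)$ lies in the range of $H$ for $x\in A$. For independent variables $\xi_i\in[0,1]$, the bound $e^x\le1+2x$ on $[0,1]$ gives
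\begin{equation}\label{eq:chernoff}
\E\exp\Big(\sum_i\xi_i\Big)\le\exp\Big(2\sum_i\E\xi_i\Big).
\end{equation}
So, with probability at least $1-e^{-r}$,
\[
\|w\|^2\le\frac4r\sum_{i=1}^{2rN}h(X_i)^2+4d\le16N\,\E_\sfp h^2+4+4d.
\]
The total failure probability is at most $3de^{-r/8}\le\delta/2$. \qed

\subsection{Proof of Lemma \ref{lem:null}}

We inspect the blocks in order and accept some of them. Let $v$ be the sum of the $W_i$ over the blocks accepted so far, and let $y=v^\top\Gamma v$. For the current block, let $\xi$ be the sum of its vectors and let $U_0$ be the sum of $\ip{W_i}{W_j}$ over its ordered pairs $i\ne j$. Accept the block if
\[
\ip v\xi\le4\sqrt{\ell y},\qquad v^\top\Gamma\xi\le4\beta\sqrt{\ell y},\qquad\xi^\top\Gamma\xi\le16\ell\beta^2d,\qquad U_0\le6\ell\beta\sqrt d.
\]
Since $\|\Gamma\|_F^2\le\beta^2d$, conditionally on the past we have
\[
\E\ip v\xi^2=\ell y,\qquad\E(v^\top\Gamma\xi)^2\le\beta^2\ell y,\qquad\E\,\xi^\top\Gamma\xi\le\ell\beta^2d,\qquad\E U_0^2\le2\ell^2\beta^2d.
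\]
Each condition thus fails with conditional probability at most $1/16$. By the Azuma-Hoeffding inequality, at least $k$ of the $2k$ blocks are accepted with probability at least $1-e^{-k/4}$.

Let $I$ be the union of the first $k$ accepted blocks, and let $y_*$ be the largest value of $y$ up to the $k$-th acceptance. Each acceptance adds $2v^\top\Gamma\xi+\xi^\top\Gamma\xi$ to $y$, so $y_*\le8\beta k\sqrt{\ell y_*}+16m\beta^2d$. Hence
\[
\sqrt{y_*}\le8\beta\sqrt{mk}+4\beta\sqrt{md}\le12\beta\sqrt{md}.
\]
Each acceptance also adds $2\ip v\xi+U_0$ to the sum in \eqref{eq:S}. Therefore
\[
\cs\le k\big(8\sqrt{\ell y_*}+6\ell\beta\sqrt d\big)\le102\,\beta m\sqrt{dk}.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma \ref{lem:alt}}

The main step is a lower tail bound which needs no assumption on the mean. For $m$ independent copies of $W$ and $U=\sum_{i\ne j}\ip{W_i}{W_j}$, we claim that
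\begin{equation}\label{eq:tail}
\E e^{-U/36}\le2e^{3V}.
\end{equation}
Let $\Xi=\Xi(m\Gamma)$. By \eqref{eq:xi}, $\Xi\le m\tr\Gamma_1+m\|\Gamma_2\|_F\sqrt\Xi$, so $\Xi\le2V$. Let $P$ project onto the eigenvectors of $m\Gamma$ with eigenvalues above $1$. Then $U=U'+U''$, where $U'$ and $U''$ are built from the vectors $PW_i$ and $P^\perp W_i$, respectively. Since $-U'\le\sum_i\|PW_i\|^2$, the inequality \eqref{eq:chernoff} gives $\E e^{-U'/18}\le e^{2\Xi}$.

To treat $U''$, put $Z_i=P^\perp W_i/3$ and $\Gamma_Z=\E Z_1^{\otimes2}$. Then $\|Z_i\|\le1/3$, $m\Gamma_Z\preceq I/9$, and $m^2\|\Gamma_Z\|_F^2\le\Xi/81$. Let $\gamma$ be an independent standard Gaussian vector, and let $\varphi(t)=\E\exp(\mathrm i\ip t{Z_1}+\|Z_1\|^2/2)$. Since $U''/9=\|\sum_iZ_i\|^2-\sum_i\|Z_i\|^2$, we have
\[
\E e^{-U''/18}=\E\,\varphi(\gamma)^m\le\E e^{m\Psi(\gamma)/2},
\]
where
\[
\Psi(t)=|\varphi(t)|^2-1=\E\Big[e^{(\|Z_1\|^2+\|Z_2\|^2)/2}\cos\ip t{Z_1-Z_2}\Big]-1.
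\]
The function $\Psi$ is even, and $-3\Gamma_Z\preceq\nabla^2\Psi\preceq3\Gamma_Z$. In particular, $\|\nabla^2\Psi\|_F\le3\|\Gamma_Z\|_F$. Moreover,
\[
\E\Psi(\gamma)=\E e^{\ip{Z_1}{Z_2}}-1\le\|\E Z_1\|^2+\|\Gamma_Z\|_F^2\le\frac1{9m}+\|\Gamma_Z\|_F^2.
\]

For $0\le\lambda\le m/2$, let $\pi_\lambda$ be the law with density proportional to $\exp(\lambda\Psi(t)-\|t\|^2/2)$. The Hessian of its negative log-density is at least $\frac56I$. By the inequality of \citet{bl76}, $\Var_{\pi_\lambda}f\le\frac65\E_{\pi_\lambda}\|\nabla f\|^2$ for smooth functions $f$. We apply it twice, as is usual in second order concentration \citep{bgs19}: first to $\Psi$, and then to its partial derivatives, which are centered by symmetry. This gives
\[
\frac{\mathrm d^2}{\mathrm d\lambda^2}\log\E e^{\lambda\Psi(\gamma)}=\Var_{\pi_\lambda}\Psi\le\frac{36}{25}\,\E_{\pi_\lambda}\|\nabla^2\Psi\|_F^2\le13\|\Gamma_Z\|_F^2.
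\]
Taylor's formula now yields
\[
\log\E e^{-U''/18}\le\frac m2\E\Psi(\gamma)+\frac{13m^2}8\|\Gamma_Z\|_F^2\le\frac1{18}+\Xi.
\]
By the Cauchy-Schwarz inequality, $\E e^{-U/36}\le\exp(3\Xi/2+1/36)$. This proves \eqref{eq:tail}.

Now fix a union $I$ of $k$ blocks and put $\zeta_i=\ip u{W_i}$. Then
\[
\sum_{i,j\in I,\ i\ne j}\ip{W_i}{W_j}=\frac1{\|u\|^2}\bigg[\Big(\sum_{i\in I}\zeta_i\Big)^2-\sum_{i\in I}\zeta_i^2\bigg]+U_\perp,
\]
where $U_\perp$ is built from the projections of the $W_i$ onto the orthogonal complement of $u$. Projection does not increase $V$. So, by \eqref{eq:tail}, $U_\perp\ge-108V-180k$ except with probability $2e^{-5k}$.

By Bernstein's inequality, $\sum_{i\in I}\zeta_i\ge m\mu/2$ except with probability $e^{-m\mu/200}\le e^{-5k}$. By \eqref{eq:chernoff} applied to $\zeta_i^2/16$, we have $\sum_{i\in I}\zeta_i^2\le60m\mu$ except with probability $e^{-m\mu}\le e^{-5k}$. As $m\mu\ge1000$, the expression in square brackets is then at least $m^2\mu^2/8$. There are at most $4^k$ sets $I$, and $4^k\cdot4e^{-5k}\le e^{-k}$. The union bound completes the proof. \qed

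\end{document}
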